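# Where Representations Are Learned: Universal Dynamics in Deep Ordered Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with different architectures often learn similar representations. Van Rossem and Saxe (2024) modelled this for two datapoints by postulating that gradient descent acts directly on a local linearization of the network. We prove a universality theorem of this kind for any finite dataset. It concerns a stack of $L\to\infty$ independent smooth blocks of any fixed width $n\ge2$, in the ordered phase, with bounded and non-degenerate random initialization.

Within distance $O(1/L)$ of initialization, the Jacobian of the stack factorizes into scalar "weak links" whose positions and strengths converge to a Poisson process. Suppose the read-in and readout weights have size $1/L$, the output bias is kept optimal, and the output is rescaled by the initial gain. Gradient flow then converges, on bounded time intervals, to that of a linear chain of width one. The block enters the limit through a single constant.

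For scalar targets, affinely independent input features and zero initial read-in, training reaches zero loss with probability tending to one. At every positive relative depth, the final representational distances become proportional to the target distances, with an explicit factor. The two-point theory is the chain with its links removed.

## 1. Introduction

Most solved models of representation learning are tied to one architecture. The neural tangent kernel applies to many architectures at once, but only while the representation stays essentially fixed. One would like a theory with similar reach in which the representation is learned.

Van Rossem and Saxe (2024) proposed such a theory for two datapoints. They split a network into a smooth encoder and a smooth decoder and made three modelling assumptions:

1. Both maps can be linearized.
2. Gradient descent acts directly on the two Jacobians, at constant effective rates.
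3. The difference between the two representations does not rotate.

The resulting equations fit experiments across many architectures. The assumptions were not derived from any network, and the authors identified the extension to larger datasets as a main obstacle.

Here we identify a broad class of networks for which a theory of this form is a theorem. The width is fixed and the depth is large. At a few random layers, the direction in which differences travel forward is almost orthogonal to the direction in which errors travel backward. These layers throttle the signal, and they are where the stack learns. Each acts as one scalar weight, whatever the blocks are made of.

Our contributions, all under the assumptions of Section 2, are as follows:

- In Section 2 we prove a normal form for the Jacobian of the stack near initialization. It is a product of scalar links with Poisson statistics.
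- In Section 3 we deduce the limiting gradient flow for any finite dataset. The block affects only the choice of units.
- In Section 4 we prove convergence to zero loss and compute the final representation, for scalar targets, affinely independent features and zero initial read-in.
- In Section 5 we find how this representation depends on depth for large targets. The square-root law of the two-point theory has the correct exponent at the middle layer and at no other.

Proofs are given in the appendix.

### 1.1. Related Work

**Exact solutions in simple architectures.** Scalar chains describe deep linear networks from special initial conditions (Saxe et al., 2014) and have been studied in their own right (Shamir, 2019). Recent solutions cover wide random linear networks (Bordelon & Pehlevan, 2025) and the emergence of abstract representations (Yang et al., 2026). Here a scalar chain is derived from randomly initialized nonlinear networks, together with the law of its weights.

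**Infinite width.** The kernel limit (Jacot et al., 2018; Chizat et al., 2019) freezes the representation. Feature learning limits (Yang & Hu, 2021; Bordelon & Pehlevan, 2022), including those for infinitely deep residual networks (Yang et al., 2023), keep the activation function in their equations. We take no limit in the width.

**Large depth.** The ordered phase was described by Poole et al. (2016) and Schoenholz et al. (2017). Hanin and Nica (2020) and Seleznova and Kutyniok (2022) studied kernel fluctuations at depth comparable to width. Hayou (2022) studied fixed-width residual networks at initialization.

The closest work is that of Haas et al. (2026). They prove spectral separation and singular vector alignment for gated matrix products, and obtain mode-wise training dynamics by assuming that this structure persists. In our regime we prove that it persists, allow the gates to train, and identify the limit.

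**Physics inspired approaches.** Our proof follows the pattern used for Poisson statistics of localized eigenvalues: a one-point estimate (Wegner, 1981), a two-point estimate (Minami, 1996), and independence of distant regions. We treat clusters of extremes in the manner of Davis and Hsing (1995). The gap estimate adapts an argument going back to Furstenberg (1963) and Virtser (1980); see also Atnip et al. (2023). Angles between Oseledets directions are studied by Bochi and Lessa (2025). We are not aware of earlier work that derives training dynamics from the extremes of such angles.

## 2. The Model

### 2.1. Expressive Blocks

Fix a width $n\ge2$. A *block* is a $C^3$ map $B(\theta,z)\in\mathbb R^n$ of a parameter vector $\theta$ and a state $z\in\mathbb R^n$. Its Jacobian is $J(\theta,z)=\partial_zB(\theta,z)$.

The initial parameters $\theta_1,\theta_2,\dots$ are independent, with a common compactly supported law $\mu$. We assume that some compact set $Z$ satisfies $B(\theta,Z)\subset Z$ for all $\theta\in\operatorname{supp}\mu$. Starting from $z_0\in Z$, put
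$$
z_l=B(\theta_l,z_{l-1}),\qquad J_l=J(\theta_l,z_{l-1}),\qquad J_{l:k}=J_l\cdots J_{k+1},
$$
with $J_{k:k}$ the identity. Norms of Jacobians are operator norms. We make two assumptions, with constants uniform over $Z$.

**(O) Ordered phase.** $\mathbb E\|J_{l:0}\|^2\le C\chi^l$ for some $\chi<1$.

**(E) Expressivity.** For each $z\in Z$, the map $\theta\mapsto(B(\theta,z),J(\theta,z))$ has surjective derivative on $\operatorname{supp}\mu$. The image of $\mu$ has a density with respect to $\lambda\otimes\mathrm{Lebesgue}$, for a fixed probability measure $\lambda$ on $Z$. This density is bounded above. It is also bounded away from zero on a fixed set $O\times\{\|J\|\le r_0\}$, with $\lambda(O)>0$ and $r_0>0$.

Assumption (E) says that the parameters can move the value and the slope of the block freely.

**Examples.** Let $W$ have $n$ rows and independent centered entries of variance $G^2/n$, either uniform or truncated normal. Let the activation $\phi$ be $C^3$. Both assumptions hold in the following cases (Appendix A.7).

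1. $B=\phi(Wz+b)$, with $b$ initialized at zero, $z_0=0$, $\phi(0)=0$ and $0<G|\phi'(0)|<1$. This includes tanh, swish, GELU and linear layers.
2. $B=\phi(Wz+b)$, with independent centered uniform or truncated normal biases, $\phi$ bounded, $0<\phi'\le1$ and $G<1$.
3. $B=\phi(WR(z)+b)$, with $\phi$ and $b$ as in Example 2. Here $R(z)$ concatenates $z$ with the output of any trainable $C^3$ module with bounded, independent initial parameters, such as convolution or attention. We require $G\sup\|\partial_zR\|<1$, the supremum being over $Z$ and those initial parameters.

### 2.2. The Network

Let $\psi_\omega(x)$ be any feature map that is $C^2$ in its parameters $\omega$, with a fixed initial value of $\omega$. It may simply be $x$. The network is
$$
h_0(x)=z_0+\tfrac1LU\psi_\omega(x),\qquad h_l(x)=B(\theta_l,h_{l-1}(x)),\qquad f(x)=\alpha\,\tfrac1LVh_L(x)+\beta .
$$
The entries of $U$ and $V$ start as independent centered Gaussians, with variances $\sigma_U^2\ge0$ and $\sigma_V^2>0$.

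The constant $\alpha=L^2/\|J_{L:0}\|$ is set once, at initialization. It measures the targets in units of the network's initial gain. Section 3.3 treats $\alpha=1$.

For a dataset $(x_i,y_i)_{i\le N}$ the loss is $\mathcal L=\frac12\langle\|f(x_i)-y_i\|^2\rangle$, where $\langle\cdot\rangle$ averages over $i$. The bias $\beta$ is kept at its optimal value, so only centered quantities matter. From now on $y_i$, $f_i$ and $\psi_i$ denote the centered targets, outputs and initial features.

All of $\omega$, $U/L$, $\theta_1,\dots,\theta_L$ and $V/L$ follow gradient flow at the same rate $L^{-2}$. We measure the representation at layer $l$ by
$$
H_l(x_i)=\frac{L}{\|J_{l:0}\|}\big(h_l(x_i)-\langle h_l\rangle\big),
$$
so that $f_i=VH_L(x_i)$. The symbol $J_{l:0}$ without an argument always refers to initialization.

### 2.3. Reduction to a Chain of Scalars

For $\zeta=(\zeta_0,\dots,\zeta_L)$, let $J_{l:0}(\zeta)$ be the Jacobian of the first $l$ blocks after $z_0$ is moved by $\zeta_0/L$ and each $\theta_k$ by $\zeta_k/L$. We give $\zeta$ the Euclidean norm. Divide the layers into consecutive *windows* of length $\lfloor L^{1/4}\rfloor$.

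**Theorem 1 (normal form).** *Assume (O) and (E). There is a constant $\rho\in(0,\infty)$, depending only on the block and its initialization, with the following property. For each $L$ there are random unit vectors $g,\hat e_l\in\mathbb R^n$ and finitely many random links $(\xi_k^L,a_k^L,\nu_k^L)$, with $0<a_1^L\le a_2^L\le\dots\le\infty$. The $\nu_k^L$ are unit vectors supported on the parameters of distinct windows, which end at the layers $\xi_k^LL$. As $L\to\infty$:*

*(a) For fixed $R<\infty$ and $\xi\in(0,1]$, with $l=\lfloor\xi L\rfloor$,*
$$
\frac{J_{l:0}(\zeta)}{\|J_{l:0}\|}-\hat e_l\,g^\top\prod_{k:\ \xi_k^L\le\xi}\Big(1+\frac{\nu_k^L\cdot\zeta}{a_k^L}\Big)\longrightarrow0
\tag{1}
$$
*in probability, in the $C^1$ norm on $\{\|\zeta\|\le R\}$.*

*(b) The sequence $(\xi_k^L,1/a_k^L)_k$, padded with zeros, converges in law in $[0,1]^{\mathbb N}\times\ell^2$ to $(\xi_k,1/a_k)_k$. Here $(\xi_k,a_k)$ are the points of a Poisson process on $[0,1]\times(0,\infty)$ with intensity $\rho\,d\xi\,da$, listed by increasing $a_k$.*

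*(c) For every $\epsilon>0$ there is a $k_0$ such that, for all large $L$ and with probability at least $1-\epsilon$, the vector $\sum_k\nu_k^L/a_k^L$ has norm at most $\epsilon$ outside some set of $k_0$ layers.*

In particular, the squared parameter gradient of the normalized gain $\hat e_L^\top J_{L:0}\,g/\|J_{L:0}\|$ is of order $L^2$. After division by $L^2$ it converges in law to $\sum_ka_k^{-2}$. This is the stable law of index $1/2$ with Laplace transform $e^{-\rho\sqrt{\pi t}}$.

### 2.4. Intuition

A long product of random Jacobians is nearly of rank one. Differences between inputs therefore reach layer $k$ along one direction $e_{k-1}$, and only one direction $g_k$ at its exit affects the output. The layer transmits the scalar $d_k=g_k^\top J_ke_{k-1}$.

This scalar has positive density at zero, so its smallest values over $L$ layers are of order $1/L$. At such a layer, a parameter change of order $1/L$ multiplies the signal by a factor of order one. Over so short a distance $d_k$ is an affine function of the parameters. Gradient descent thus acts on $d_k$ directly and at a constant rate, as van Rossem and Saxe postulated for their Jacobians. No homogeneity or symmetry of the block is needed.

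## 3. Universal Dynamics

### 3.1. The Chain

Given links $(\xi_k,a_k)$, the *chain* has a read-in vector $u$, a readout vector $v$ and scalars $c=(c_k)\in\ell^2$. Its partial gains and outputs are
$$
A_\xi=\prod_{k:\ \xi_k\le\xi}\Big(1+\frac{c_k}{a_k}\Big),\qquad f_i=A_1\,v\,u^\top\psi_i .
$$
With $r_i=f_i-y_i$, its gradient flow is
$$
\dot u=-A_1\langle(v^\top r_i)\psi_i\rangle,\qquad
\dot v=-A_1\langle(u^\top\psi_i)r_i\rangle,\qquad
\dot c_k=-\frac{\partial A_1}{\partial c_k}\langle(u^\top\psi_i)v^\top r_i\rangle .
\tag{2}
$$

**Theorem 2 (universality).** *Assume (O) and (E), and train the network of Section 2.2 on any finite dataset. Let $(u,v,c)$ solve (2) with the links $(\xi_k^L,a_k^L)$, starting from $u=U^\top g$, $v=V\hat e_L$ and $c=0$. Fix $\xi\in(0,1]$ and put $l=\lfloor\xi L\rfloor$. Uniformly on bounded time intervals, up to errors that tend to zero in probability,*
$$
H_l(x_i)=\hat e_l\,A_\xi\,u^\top\psi_i,\qquad f_i=A_1\,v\,u^\top\psi_i,\qquad L\big(\theta(t)-\theta(0)\big)=\sum_kc_k\nu_k^L .
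$$
*Consequently the outputs, the loss and the Gram matrices of $H_l$ converge jointly in law to those of the chain with Poisson links. Its initial vectors $u(0)\sim\mathcal N(0,\sigma_U^2I)$ and $v(0)\sim\mathcal N(0,\sigma_V^2I)$ are independent of each other and of the links.*

The width, the activation and the internal structure of the block appear only through $\rho$. Even $\rho$ is a choice of units: multiplying $u,v,c,a$ by $\rho$, the targets by $\rho^2$ and time by $\rho^{-2}$ sets it to one.

Since $|c_k|$ is bounded by a constant times $1/a_k$ on bounded time intervals, Theorem 1(c) shows that the change in the stack is concentrated on a bounded number of layers.

### 3.2. Comparison with the Two-Point Theory

Equation (2) gives
$$
u^\top\dot u=v^\top\dot v=(a_k+c_k)\dot c_k=-\langle f_i^\top r_i\rangle .
$$
One scalar $s$ therefore controls the magnitudes of all the links:
$$
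s=\|u\|^2-\|u(0)\|^2=\|v\|^2-\|v(0)\|^2,\qquad A_\xi^2=\prod_{\xi_k\le\xi}\Big(1+\frac{s}{a_k^2}\Big).
\tag{3}
$$

Take $N=2$ and remove the links, so that $A_\xi\equiv1$. Then (2) is the system of van Rossem and Saxe, with $D_h=u^\top$, $D_y=v$ and $\tau_h=\tau_y=2$. The representations move along the fixed direction $\hat e_l$, so they do not rotate. Theorem 2 extends that system to any number of datapoints and supplies the contribution of the interior layers.

### 3.3. Without Output Rescaling

Take $\alpha=1$ and the rate $1/\|J_{L:0}\|$. The approximations of $H_l$ and $\theta$ in Theorem 2 then hold with $r_i$ replaced by $-y_i$ in (2). They are valid on bounded time intervals, until the chain leaves any fixed ball. Thus the same chain describes the initial plateau of the unscaled network.

## 4. Structured Representations

Suppose the targets are scalar and not all equal, and the features $\psi_1,\dots,\psi_N$ are affinely independent. Let $Y$ be the norm of the shortest vector $u_*$ with $u_*^\top\psi_i=y_i$ for all $i$. Write $A_\xi(s)$ for the positive square root of the product in (3).

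**Theorem 3 (final representation).** *Assume these conditions, those of Theorem 2, and $\sigma_U=0$. With probability tending to one, the network converges to zero loss, and Theorem 2 holds uniformly over $0\le t\le\infty$. For fixed $\xi\in(0,1]$ and $l=\lfloor\xi L\rfloor$, the final distances converge jointly in law:*
$$
\|H_l(x_i)-H_l(x_j)\|\longrightarrow\kappa_\xi\,|y_i-y_j|,\qquad \kappa_\xi=\frac{\sqrt{s_*}\,A_\xi(s_*)}{Y}>0 .
$$
*Here $s_*$ is the unique positive solution of*
$$
s\,\big(v(0)^2+s\big)\,A_1(s)^2=Y^2 .
\tag{4}
$$

Datapoints with equal targets therefore merge, while those with different targets stay apart on the scale of $H_l$. Any two architectures in the class learn the same limiting distance matrix, up to a scalar factor.

The mechanism is that the stack remains of rank one throughout training. Fitting the outputs then determines the hidden geometry. Because the whole dataset is treated at once, the predicted distances form a pseudometric, which pairwise predictions need not do.

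For two points and no links, put $d\psi=\psi_2-\psi_1$ and let $dh$ be the final difference of the representations. Equation (4) gives
$$
\|dh\|^2=\tfrac12A_{\rm high}+\sqrt{\tfrac14A_{\rm high}^2+A_{\rm low}^2},\qquad A_{\rm high}=-v(0)^2\|d\psi\|^2,\quad A_{\rm low}=\|d\psi\|\,|y_2-y_1| .
$$
This is the final distance formula of van Rossem and Saxe.

## 5. Depth

For large targets many links are recruited, and their randomness averages out on a logarithmic scale.

**Theorem 4 (depth profile).** *In the limit of Theorem 3, fix $\xi\in(0,1]$. Almost surely,*
$$
\log A_\xi(s)\sim\tfrac\pi2\rho\,\xi\sqrt s\quad(s\to\infty),\qquad \kappa_\xi=Y^{\xi-1+o(1)}\quad(Y\to\infty).
$$

For two points $Y=|y_2-y_1|/\|d\psi\|$, so
$$
\|dh\|=\|d\psi\|^{1-\xi}\,|y_2-y_1|^{\xi}\,Y^{o(1)} .
$$
The representational distance interpolates geometrically between the input distance and the target distance.

At $\xi=1/2$ these are the exponents of the rich-regime law $\|dh\|^2\propto\|d\psi\|\,|y_2-y_1|$. The middle layer is also where van Rossem and Saxe tested that law. They suggested that observing another layer only rescales the effective learning rates. In the present limit it changes the exponents.

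## 6. Conclusion

At fixed width and large depth, ordered stacks of expressive blocks share one learning dynamics under the scaling of Section 2.2. It comes from rare layers at which a smooth transmission coefficient nearly vanishes.

The result has clear limits:

- It gives no rate in $L$. We expect the depth to have to exceed the width substantially, so it does not account for experiments on wide networks of moderate depth.
- It excludes ReLU and unbounded initial weights.
- The parameters move by $O(1/L)$, so the feature map stays fixed and the learned map of the features has rank one.

How further modes are learned, and how the unscaled network leaves its plateau, remain open.

## A. Details on the Theoretical Analysis

We continue the sequence of blocks beyond layer $L$ and use the following conventions.

- $\mathcal F_k=\sigma(\theta_1,\dots,\theta_k)$, and the *future of $k$* is $(z_k,\theta_{k+1},\theta_{k+2},\dots)$.
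- $M\ge1$ bounds all $\|J_k\|$. The constants $C,c>0$ may change from line to line.
- $m=\lceil(\log L)^2\rceil$, and $m'=\lfloor L^{1/4}\rfloor$ is the window length.
- A quantity is *tiny* if it is $O(e^{-cm})$, and hence smaller than every power of $L$.
- "With high probability" means with probability tending to one as $L\to\infty$.

By (E), each $J_k$ is almost surely invertible. Also, the conditional law of $(z_k,J_k)$ given $\mathcal F_{k-1}$ satisfies two bounds:

**(E1)** It is at most $C$ times the product of $\lambda$ and the uniform law on $\{\|J\|\le M\}$.

**(E2)** It is at least $\kappa_0>0$ times the product of $\lambda(\cdot\mid O)$ and the uniform law on $\{\|J\|\le r_0\}$.

Both uniform laws are invariant under orthogonal multiplication on either side.

### A.1. Products of Jacobians

For $0\le i<k\le j$ define
$$
q(i,k,j)=\frac{\|J_{j:i}\|}{\|J_{j:k}\|\,\|J_{k-1:i}\|}.
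$$

**Lemma 1.** *Let $e$ be an $\mathcal F_{k-1}$-measurable unit vector. Let the unit vector $g$ and the event $\mathcal E$ be determined by the future of $k$. For any interval $\mathcal I$ of length $\epsilon$,*
$$
\mathbb P(g^\top J_ke\in\mathcal I,\ \mathcal E\mid\mathcal F_{k-1})\le C\epsilon\,\sup_{z\in Z}\mathbb P(\mathcal E\mid z_k=z).
$$
*Moreover, $\mathbb P(q(i,k,j)\le\epsilon\mid\mathcal F_{k-1})\le C\epsilon$.*

*Proof.* By (E1), at the cost of a factor $C$ we may take $J_k$ uniform and independent of the future of $k$. Then $g^\top J_ke$ has a bounded conditional density, which gives the first claim.

For the second, let $g$ be a top right singular vector of $J_{j:k}$ and $e$ a top left singular vector of $J_{k-1:i}$. Then $q(i,k,j)\ge|g^\top J_ke|$. ∎

Fix a unit vector $e_0$ and put $e_k=J_{k:0}e_0/\|J_{k:0}e_0\|$. Write $\operatorname{gap}(P)=s_2(P)/s_1(P)$ for the ratio of the two largest singular values of $P$.

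**Lemma 2.** *Let $i<j$.*

*(a) $\mathbb E[\operatorname{gap}(J_{j:i})^{1/2}\mid\mathcal F_i]\le Ce^{-c(j-i)}$.*

*(b) There are unit vectors $g_i$, determined by the future of $i$, with $g_{i-1}\parallel J_i^\top g_i$. Outside an event of probability $Ce^{-c(j-i)}$, the matrix $J_{j:i}/\|J_{j:i}\|$ is within $Ce^{-c(j-i)}$ of $\pm e_jg_i^\top$.*

*Proof.* (a) A *flag* is a plane $\Pi$ together with a line in it, spanned by a unit vector $e$. For invertible $P$ put
$$
S(P;\Pi,e)=\frac{|\det(P|_\Pi)|}{\|Pe\|^2}.
$$
This is the derivative of the map induced by $P$ from the circle of lines in $\Pi$ to the circle of lines in $P\Pi$. Hence $S$ is multiplicative along products, and its average over the lines in $\Pi$ is one.

For a nonnegative function $F(z,\Pi,e)$, let $\|F\|_*$ be the supremum over $(z,\Pi)$ of its normalized $L^2$ norm over the lines in $\Pi$. Define
$$
\mathcal TF(z,\Pi,e)=\mathbb E\big[S(J_1;\Pi,e)^{1/2}F(z_1,J_1\Pi,J_1e)\mid z_0=z\big].
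$$
For fixed $(z_1,J_1)$, a change of variables shows that the integrand has $L^2$ norm at most $\|F\|_*$.

Now split off the component (E2) of the law of $(z_1,J_1)$. Under this component the image flag is uniform and independent of $(z_1,S)$, and the law of $S$ does not depend on the initial flag. Its contribution is therefore at most $\kappa_0\,\mathbb E[S^{1/2}]\,\|F\|_*$. Here $\mathbb E[S^{1/2}]<1$, because $S$ has mean one and is not constant. By Minkowski's inequality the remaining component contributes at most $(1-\kappa_0)\|F\|_*$.

Thus $\|\mathcal T^k1\|_*\le e^{-ck}$. The average of $\mathbb E\,S(J_{k:0};\cdot)^{1/2}$ over flags is therefore at most $e^{-ck}$.

Finally, $S(P;\Pi,e)\ge\operatorname{gap}(P)\,|\pi\cdot\pi_P|$, where $\pi$ and $\pi_P$ are unit bivectors of $\Pi$ and of the top right singular plane of $P$. The average of $S^{1/2}$ over flags is thus at least $c\operatorname{gap}(P)^{1/2}$. The Markov property gives (a).

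(b) Let $g_i^{(j)}$ be a top right singular vector of $J_{j:i}$. On its orthogonal complement, $J_{j+1:i}$ has norm at most $Ms_2(J_{j:i})$. Hence
$$
\sin\angle\big(g_i^{(j)},g_i^{(j+1)}\big)\le\frac{M\operatorname{gap}(J_{j:i})}{q(i,j+1,j+1)}.
$$
By (a) and Lemma 1, this is exponentially small in $j-i$ outside an event of exponentially small probability. Summing over $j$ gives an almost sure limit line $\pm g_i$, with an error bound of the same kind.

Letting $j\to\infty$ in $J_{j:i-1}=J_{j:i}J_i$, with $J_i$ invertible, gives $g_{i-1}\parallel J_i^\top g_i$.

Lemma 1 at layer $i+1$ gives $\mathbb P(\|J_{j:i}e_i\|\le\epsilon\|J_{j:i}\|)\le C\epsilon$. Off this event, the sine of the angle between $e_j$ and the top left singular vector of $J_{j:i}$ is at most $\operatorname{gap}(J_{j:i})/\epsilon$. Take $\epsilon=e^{-c'(j-i)}$ with $c'$ small. ∎

By a union bound, with high probability the error in Lemma 2(b) is tiny for all $0\le i<j\le L$ with $j-i\ge m$. We use this below without further mention.

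Define the *transmission* $d_k=g_k^\top J_ke_{k-1}$. For small $\epsilon$, Lemma 1 and (E2) give
$$
c\epsilon\le\mathbb P(|d_k|\le\epsilon\mid\mathcal F_{k-1})\le C\epsilon .
\tag{5}
$$

**Lemma 3.** *For $l<k$,*
$$
\mathbb P(|d_l|\le\epsilon,\ |d_k|\le\epsilon)\le C\epsilon\big(\sqrt\epsilon+e^{-c(k-l)}\big).
$$
*If $\epsilon=1/L$ and $k-l>m$, this probability is at most $C/L^2$.*

*Proof.* Put $P=J_{k-1:l}$, $y=J_le_{l-1}$ and $p=J_k^\top g_k$. Then
$$
|d_l|=\frac{|p^\top Py|}{\|P^\top p\|},\qquad |d_k|=\frac{|p^\top Py|}{\|Py\|}.
$$
Apply (E1) at layer $k$ and then at layer $l$. At the cost of a constant factor, $p$, $y$ and $P$ become independent. The vectors $p$ and $y$ then have bounded densities and bounded supports, and Lemma 2(a) still applies to $P$.

Let $p_1$ and $y_1$ be the components of $p$ and $y$ along the top left and right singular vectors of $P$. If $|d_l|\le\epsilon$, then $|p_1y_1|\le C(\epsilon+\operatorname{gap}P)$. So one of $|p_1|$ and $|y_1|$ is at most $C\sqrt{\epsilon+\operatorname{gap}P}$.

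In the first case, condition on $(P,p)$ and integrate $y$ over the slab $|d_l|\le\epsilon$. In the second, condition on $(P,y)$ and integrate $p$ over the slab $|d_k|\le\epsilon$. The total is at most $C\epsilon\,\mathbb E\sqrt{\epsilon+\operatorname{gap}P}$, which gives the first claim.

For the second, replace $g_l$ by $g_l^{(l+m)}$. Outside an event of tiny probability, this changes $|d_l|$ by a tiny amount. The new transmission is $\mathcal F_{k-1}$-measurable, so Lemma 1 can be applied twice. ∎

We also need to control every product passing through a given layer. Put
$$
w_k=\max_{k\le j\le L}\frac1{q(0,k,j)} .
$$

**Lemma 4.** *We have $\mathbb P(w_k>t\mid\mathcal F_{k-1})\le C/t$. For fixed $\delta,T>0$ with $\delta T\ge2$,*
$$
\mathbb P\big(\exists k\le L:\ w_k>\delta L,\ |d_k|>T/L\big)\le\frac{C}{\delta^2T}+o(1).
$$

*Proof.* We argue as in Ottaviani's maximal inequality. Let $j_*$ be the first $j\ge k$ with $q(0,k,j)<1/t$. If $j_*<L$, then
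$$
q(0,k,L)\le\frac{M\,q(0,k,j_*)}{q(k,j_*+1,L)} .
$$
By Lemma 1, on $\{j_*\le L\}$ and for $x\ge1$,
$$
\mathbb P\big(q(0,k,L)>x/t\mid\mathcal F_{j_*}\big)\le C_0/x,
\tag{6}
$$
where we may take $C_0\ge1$. Choosing $x=2C_0$ and using Lemma 1 again,
$$
\mathbb P(j_*\le L\mid\mathcal F_{k-1})\le2\,\mathbb P\big(q(0,k,L)\le2C_0/t\mid\mathcal F_{k-1}\big)\le C/t .
$$
This is the first claim.

The layers within $m$ of either end therefore contribute $o(1)$ to the second claim. For the other layers, $q(0,k,L)-|d_k|$ is tiny by Lemma 2(b). Apply (6) with $t=\delta L$ and $x=\delta T/2$, multiply by $\mathbb P(j_*\le L)\le C/(\delta L)$, and sum over $k$. ∎

### A.2. Perturbing the Parameters

For a sequence of matrices $\Delta=(\Delta_k)$, expand
$$
\mathcal P_l(\Delta)=\frac{(J_l+\Delta_l)\cdots(J_1+\Delta_1)}{\|J_{l:0}\|}=\sum_{S\subset\{1,\dots,l\}}\mathcal P_{l,S}(\Delta),
$$
where $S$ is the set of layers at which $\Delta_k$ is chosen. Let $S=\{k_1<\dots<k_r\}$ and $k_{r+1}=l+1$. Joining the unperturbed segments one at a time gives
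$$
\|\mathcal P_{l,S}(\Delta)\|\le\prod_{i=1}^r\frac{\|\Delta_{k_i}\|}{q(0,k_i,k_{i+1}-1)}\le\prod_{k\in S}w_k\|\Delta_k\| .
\tag{7}
$$
Define $\|\Delta\|_w=\sum_kw_k\|\Delta_k\|$. By (7), $\mathcal P_l$ and its first two derivatives are bounded by $e^{\|\Delta\|_w}$ with respect to this norm.

Let $\Delta_k(\zeta)$ be the change in the Jacobian of block $k$ caused by $\zeta$. Then $\mathcal P_l(\Delta(\zeta))=J_{l:0}(\zeta)/\|J_{l:0}\|$. Let $\Delta'$ be the derivative of $\Delta(\zeta)$ at zero.

We now introduce a truncation. Take an integer $K$ and a threshold $T$, and call layer $k$ *weak* if $|d_k|\le T/L$. Let $D_k\zeta$ be $\Delta_k'$ applied to the restriction of $\zeta$ to the layers $k-K,\dots,k$. Put $\Delta_k^K=D_k$ if $k$ is weak, and $\Delta_k^K=0$ otherwise.

We call a random quantity $X$ *negligible* if
$$
\lim_{K\to\infty}\limsup_{L\to\infty}\mathbb P(|X|>\epsilon)=0\quad\text{for every }\epsilon>0,
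$$
whenever $T$ is a fixed positive multiple of $K$.

**Lemma 5.** *The operator $\Delta'$ has norm $O_{\mathbb P}(1)$ from $\|\cdot\|$ to $\|\cdot\|_w$. The $C^1$ norm of $\Delta(\zeta)-\Delta^K\zeta$ on $\{\|\zeta\|\le R\}$, measured in $\|\cdot\|_w$, is negligible.*

*Proof.* **Step 1: random weights.** Put $\mathsf N_{kj}=\|J_{k:j}\|$ for $0\le j\le k\le L$, and zero for $j>k$. Put $\Omega_j=\sum_{k>j}w_k\mathsf N_{k-1,j}$. The chain rule gives
$$
\|\Delta_k'\eta\|\le\frac CL\Big(\|\eta_k\|+\sum_{j<k}\mathsf N_{k-1,j}\|\eta_j\|\Big).
\tag{8}
$$

Let $w_k^{(x)}=w_k\mathbf 1\{w_k\le xL\}$. Lemma 4 gives $\mathbb E[(w_k^{(x)})^2\mid\mathcal F_{k-1}]\le CxL$. Since $\mathsf N_{k-1,j}$ is $\mathcal F_{k-1}$-measurable, (O) and Minkowski's inequality give, for $K\ge0$,
$$
\mathbb E\sum_k\big(w_k^{(x)}\big)^2\le CxL^2,\qquad
\mathbb E\sum_j\Big(\sum_{k>j+K}w_k^{(x)}\mathsf N_{k-1,j}\Big)^2\le CxL^2\chi^K .
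\tag{9}
$$
Also $\mathbb P(\max_kw_k>xL)\le C/x$. Hence $\|w\|_2+\|\Omega\|_2=O_{\mathbb P}(L)$, and (8) proves the first claim.

Let $\tau\ge1$ be the operator norm of $\mathsf N$ on $\ell^2$. The band $k-j\le K$ has norm at most $(K+1)M^K$. The rest has expected squared Hilbert–Schmidt norm at most $CL\chi^K$. Since $K$ is arbitrary, $\tau^2/L\to0$ in probability.

**Step 2: linearization.** Constants in this step may depend on $R$. Let $p_k$ be the displacement of $z_k$ caused by $\zeta$, so that $p_0=\zeta_0/L$. As long as all $\|p_k\|\le1$,
$$
p_k=J_kp_{k-1}+O\big(\|\zeta_k\|/L+\|p_{k-1}\|^2\big).
$$
Therefore $\|p\|_2\le C\tau(1/L+\|p\|_2^2)$. When $\tau^2/L$ is small, continuity along the ray from $0$ to $\zeta$ gives $\|p\|_2\le C\tau/L$. The numbers $\epsilon_k=\|\zeta_k\|/L+\|p_{k-1}\|$ thus satisfy $\|\epsilon\|_2\le C\tau/L$.

Let $\dot p$ and $\dot p^0$ be the derivatives of $p$ in a unit direction $\eta$, taken at $\zeta$ and at $0$. Then $\|\dot p^0\|_2\le C\tau/L$. Their difference $\tilde p=\dot p-\dot p^0$ satisfies $\tilde p_0=0$ and
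$$
\tilde p_k=J_k\tilde p_{k-1}+O(\sigma_k),\qquad \sigma_k=\epsilon_k\big(\|\dot p_{k-1}\|+\|\eta_k\|/L\big).
$$
This gives $\|\tilde p\|_2\le C\tau\|\sigma\|_1$. Cauchy–Schwarz gives $\|\sigma\|_1\le\|\epsilon\|_2(\|\tilde p\|_2+C\tau/L)$. When $\tau^2/L$ is small, the two bounds yield $\|\sigma\|_1\le C\tau^2/L^2$.

Since $B$ is $C^3$, we have $\|\partial_\eta\Delta_k(\zeta)-\Delta_k'\eta\|\le C(\sigma_k+\|\tilde p_{k-1}\|)$. Hence
$$
\|\partial_\eta\Delta(\zeta)-\Delta'\eta\|_w\le C\sum_j(w_j+\Omega_j)\sigma_j\le O_{\mathbb P}(L)\,\frac{\tau^2}{L^2}\longrightarrow0,
$$
uniformly in $\zeta$ and $\eta$. Integrating along rays bounds $\Delta(\zeta)-\Delta'\zeta$ as well.

**Step 3: truncation.** Take $\delta=T^{-1/3}$. By Lemma 4, outside an event of probability $CT^{-1/3}+o(1)$, every layer that is not weak has $w_k\le\delta L$. By (8) and (9), removing these layers changes $\Delta'$ by an operator whose norm is bounded by a variable of mean square $C\delta$.

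Outside an event of probability $C/K$ we have $\max_kw_k\le KL$. Removing the terms with $j<k-K$ then causes a change bounded by a variable of mean square $CK\chi^K$. Both changes are negligible. ∎

### A.3. Factorization

Let $I$ range over the complete windows, and let $\xi_IL$ be the last layer of $I$. Let $I^\circ$ consist of the layers of $I$ at distance more than $2m$ from its ends. Define vectors $\mathsf v_k$ and $\gamma_I$ by
$$
\mathsf v_k\cdot\zeta=L\,g_k^\top(D_k\zeta)e_{k-1},\qquad
\gamma_I=\sum_{k\in I^\circ\text{ weak}}\frac{\mathsf v_k}{Ld_k}.
$$
The vector $\mathsf v_k$ does not depend on $L$, and its norm is bounded in terms of $K$. For large $L$, the vector $\gamma_I$ is supported in $I$. Choose $\hat e_l=\pm e_l$ so that $\hat e_lg_0^\top$ is closest to $J_{l:0}/\|J_{l:0}\|$.

**Lemma 6.** *For fixed $\xi\in(0,1]$ and $l=\lfloor\xi L\rfloor$, the function*
$$
\mathcal P_l(\Delta(\zeta))-\hat e_lg_0^\top\prod_{\xi_I\le\xi}(1+\gamma_I\cdot\zeta)
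$$
*has negligible $C^1$ norm on $\{\|\zeta\|\le R\}$.*

*Proof.* By Lemma 5 and the derivative bounds following (7), we may replace $\Delta(\zeta)$ by $\Delta^K\zeta$. Fix $K$ and $T$.

By (5), the expected number of weak layers is at most $CT$. With high probability all $|d_k|\ge L^{-2}$, every weak layer lies in some $I^\circ$, and none lies in the window containing $l$.

By Lemma 3, the expected number of pairs of weak layers at a distance in $(K,m']$ is at most
$$
CT\big(m'\sqrt{T/L}+e^{-cK}\big)=CTe^{-cK}+o(1).
\tag{10}
$$
We may therefore assume that weak layers in the same window are within $K$ of each other. Only sets $S$ of weak layers contribute to the expansion, and there are $O_{\mathbb P}(1)$ of them.

*Sets with two layers in one window.* Such a set has consecutive elements $k<k'\le k+K$. The event $q(0,k,k'-1)\le L^{-1/2}$ belongs to $\mathcal F_{k'-1}$ and has probability at most $CL^{-1/2}$. Given this event, $k'$ is weak with probability at most $CT/L$. A union bound over the $KL$ pairs shows that, with high probability, the two events never occur together.

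The factor belonging to $k$ in the middle expression of (7) is then $O(L^{-1/2})$, because $D_k$ has norm $O(1/L)$ for fixed $K$. The other factors are $O_{\mathbb P}(1)$. The term is multilinear, so it tends to zero in $C^1$.

*Sets with at most one layer in each window.* Every unperturbed segment now has length at least $m$. Let $\Sigma$ be the product of the norms of these segments. For arbitrary matrices $E_k$, Lemma 2(b) gives
$$
J_{l:k_r}E_{k_r}\cdots E_{k_1}J_{k_1-1:0}
=\pm\Sigma\Big(e_lg_0^\top\prod_{k\in S}g_k^\top E_ke_{k-1}+\text{tiny}\cdot\prod_{k\in S}\|E_k\|\Big),
$$
with a sign that does not depend on the $E_k$. The choice $E_k=J_k$ gives $J_{l:0}$. Comparing it with the choice $E_k=D_k\zeta$, and using $|d_k|\ge L^{-2}$, we obtain
$$
\mathcal P_{l,S}(\Delta^K\zeta)=\hat e_lg_0^\top\prod_{k\in S}\frac{\mathsf v_k\cdot\zeta}{Ld_k}+o_{\mathbb P}(1)
$$
in $C^1$. Summing over these sets gives the stated product. ∎

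We can now define the links without reference to the truncation. Let $\Gamma$ be the gradient of $\hat e_L^\top\mathcal P_L(\Delta(\zeta))g_0$ at $\zeta=0$, and let $\Gamma_I$ be its restriction to the window $I$. Lemma 5, and Lemma 6 with $\xi=1$, show that
$$
\|\Gamma\|=O_{\mathbb P}(1),\qquad \Big\|\Gamma-\sum_I\gamma_I\Big\|\ \text{is negligible}.
\tag{11}
$$
The links are the triples $(\xi_I,\,1/\|\Gamma_I\|,\,\Gamma_I/\|\Gamma_I\|)$, sorted by their second entry. If $\Gamma_I=0$, we use any unit vector supported in $I$. Finally, put $g=g_0$.

**Proof of Theorem 1(a) and (c).** The windows are disjoint, so
$$
\sum_I|(\Gamma_I-\gamma_I)\cdot\zeta|\le\Big\|\Gamma-\sum_I\gamma_I\Big\|\,\|\zeta\| .
$$
The function $(t_I)\mapsto\prod_I(1+t_I)$ has derivatives bounded by $e^{\|t\|_1}$ on $\ell^1$. We may therefore replace $\gamma_I$ by $\Gamma_I$ in Lemma 6. The resulting error does not depend on $K$, so it tends to zero in probability. This is (a).

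The vector $\sum_I\gamma_I$ is supported on at most $K+1$ layers per weak layer, and the expected number of weak layers is at most $CT$. Together with (11), this gives (c). ∎

### A.4. Poisson Statistics

Under the component (E2), the pair $(z_k,e_k)$ has a law that does not depend on the past. This Markov chain therefore satisfies Doeblin's condition. It converges exponentially fast in total variation to a unique stationary law, uniformly in its starting point.

Call $k$ an *anchor* if it is weak and none of the preceding $K$ layers is weak. Put
$$
X_k=\mathbf 1\{k\text{ is an anchor}\}\,\Big\|\sum_{\substack{k\le i\le k+K\\ i\text{ weak}}}\frac{\mathsf v_i}{Ld_i}\Big\| .
$$

**Lemma 7.** *Fix $K$, $T$ and $a>0$. Uniformly in $k>2m$, the quantity $L\,\mathbb P(X_k>1/a)$ converges to a limit $\Lambda_K(T,a)$. The limit is continuous in $a$ and satisfies*
$$
\Lambda_K(T,a)=a\,\Lambda_K(T/a,1).
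$$

*Proof.* Up to a tiny error, we may assume that $(z_j,e_j)$ is stationary. Define the mark $\Xi=(\Xi^-,\Xi^+)$ by
$$
\Xi^-=\big(e_{k-K-1},(z_{j-1},\theta_j)_{k-K\le j\le k}\big),\qquad
\Xi^+=\big(g_{k+K},(z_{j-1},\theta_j)_{k<j\le k+K}\big).
$$
It takes values in a compact space.

**Step 1: the limit measure.** We show that $L\,\mathbb P((Ld_k,\Xi)\in\cdot)$ converges vaguely to $dt\otimes Q$ for a finite measure $Q$. By (5), these measures are bounded on compact sets. By the Stone–Weierstrass theorem, it suffices to consider continuous test functions $F_0(t)F_-(\Xi^-)F_+(\Xi^+)$ with $F_0$ compactly supported.

Put $y=J_ke_{k-1}$, so that $d_k=g_k^\top y$. Given $z_k$, the pairs $(\Xi^-,y)$ and $(\Xi^+,g_k)$ are independent.

By (E1), the law of $(z_k,y)$ weighted by $F_-$ has a bounded, compactly supported density $p_-(z,y)$. Since $g_k\parallel J_{k+1}^\top g_{k+1}$, (E1) also shows that the law of $g_k$ given $z_k=z$, weighted by $F_+$, has a bounded density $p_+(z,g)$ on the sphere. The integral of the test function is
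$$
\iiint p_-(z,y)\,p_+(z,g)\,L\,F_0(Lg^\top y)\,dy\,dg\,\lambda(dz).
$$
If $p_-$ is continuous and compactly supported, this converges to
$$
\Big(\int F_0\,dt\Big)\iint p_+(z,g)\Big(\int_{g^\perp}p_-(z,y)\,dy\Big)dg\,\lambda(dz).
$$
Integrating over $g$ first bounds both expressions by a constant times $\iint|p_-|\,\|y\|^{-1}dy\,\lambda(dz)$, uniformly in $L$. The weight $\|y\|^{-1}$ is locally integrable because $n\ge2$. Approximation in this weighted $L^1$ norm extends the convergence to the actual density $p_-$. The limit depends on $F_0$ only through $\int F_0\,dt$, as required.

**Step 2: singular marks have no mass.** Let $\mathcal E_j$ be the event that the smallest singular value of $J_j$ is below $\eta$. We claim that, for $|j-k|\le K$,
$$
\sup_L\,L\,\mathbb P(|d_k|\le T/L,\ \mathcal E_j)\longrightarrow0\quad\text{as }\eta\to0 .
$$
For $j>k$ this follows from Lemma 1 and (E1).

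For $j\le k$, the bounded density of $g_k$ gives $\mathbb P(|d_k|\le T/L\mid\mathcal F_k)\le CT/(L\|y\|)$. Since $\mathbb E\|y\|^{-1}<\infty$, dominated convergence applies. Thus all these Jacobians are invertible for $Q$-almost every mark.

**Step 3: scaling.** On such marks, the lines spanned by $e_{i-1}$ and $g_i$ are continuous functions of $\Xi$ for $|i-k|\le K$. Choose their signs consistently, which does not affect $X_k$. For $i<j$ we then have
$$
\|J_{j:i}^\top g_j\|\,d_i=g_j^\top J_{j:i-1}e_{i-1}=\|J_{j-1:i-1}e_{i-1}\|\,d_j .
$$
So each ratio $d_i/d_k$ is a positive continuous function of $\Xi$. The vectors $\mathsf v_i$ occurring in $X_k$ are also continuous in $\Xi$.

Hence $X_k=X^T(|Ld_k|,\Xi)$ for a function $X^T(t,\Xi)$ that vanishes for $t>T$. For each mark, this function is a constant times $1/t$ on each of finitely many intervals. Its discontinuities and its positive level sets are therefore null for $dt\otimes Q$. This proves the convergence and the continuity in $a$.

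Finally, $X^T(t,\Xi)>1/a$ holds exactly when $X^{T/a}(t/a,\Xi)>1$. Rescaling $t$ gives the identity. ∎

**Proof of Theorem 1(b).**

**Step 1: one window.** Suppose that all weak layers of $I$ lie in $I^\circ$ and within $K$ of each other. Then
$$
\mathbf 1\{\|\gamma_I\|>1/a\}=\sum_{k\in I^\circ}\mathbf 1\{X_k>1/a\}.
$$
Distinct anchors are more than $K$ apart. In general, the two sides therefore differ by at most a constant times the sum of two counts: the weak layers in $I\setminus I^\circ$, and the pairs of weak layers in $I$ more than $K$ apart. By (5) and Lemmas 3 and 7,
$$
\frac L{m'}\,\mathbb P(\|\gamma_I\|>1/a)=\Lambda_K(T,a)+O(Te^{-cK})+o(1).
\tag{12}
$$

**Step 2: independence.** In the definition of $\gamma_I$, replace each $g_k$ by $g_k^{(k+m)}$. By Lemma 1, outside an event of tiny probability no $|d_k|$ lies within $e^{-c'm}$ of $0$ or of $T/L$. For small $c'$, Lemma 2 then shows that the replacement changes every $\gamma_I$ by a tiny amount, again outside an event of tiny probability.

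The modified vector depends only on the state $(z_j,e_j)$ at the $m$th layer of $I$ and on the later parameters in $I$. Given all earlier windows, that state is within a tiny total variation distance of stationarity. Up to tiny errors, the norms $\|\gamma_I\|$ can therefore be coupled to an i.i.d. sequence. With (12), this gives
$$
\mathbb P\big(\max_I\|\gamma_I\|\le1/a\big)=e^{-\Lambda_K(T,a)}+O(Te^{-cK})+o(1).
\tag{13}
$$
Put $\rho_K=\Lambda_K(K,1)$. For $T=Ka$, Lemma 7 shows that $\Lambda_K(T,a)=\rho_Ka$.

**Step 3: the intensity is finite and positive.** By (11), for a small fixed $a$ the probability in (13) is at least $1/2$ when $K$ and then $L$ are large. So $\rho_K$ is bounded.

For a lower bound, consider the number of layers with $|d_k|\le1/L$. Its mean is at least $c$ by (5). Its second moment is at most $C$ by Lemma 3. Such a layer therefore exists with probability bounded away from zero, and with high probability it lies in some $I^\circ$.

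By the surjectivity in (E) and compactness, there is a direction $\eta$ supported on $\theta_k$ with
$$
\|\eta\|\le C,\qquad \partial_\theta B\,\eta=0,\qquad \partial_\theta J\,\eta=g_ke_{k-1}^\top .
$$
To first order this direction changes no other Jacobian. Hence $\gamma_I\cdot\eta=1/(Ld_k)$ when $T\ge1$, and so $\|\gamma_I\|\ge1/C$. Equation (13) with $a=2C$ now bounds $\rho_K$ away from zero for large $K$.

**Step 4: the limit.** Choose a subsequence along which $\rho_K\to\rho\in(0,\infty)$. Equations (11) and (13) with $T=Ka$, and the continuity of $e^{-\rho a}$, give
$$
\mathbb P\big(\max_I\|\Gamma_I\|\le1/a\big)\longrightarrow e^{-\rho a}\quad\text{for every }a>0 .
$$
Using (11) and (13) again, now with $T=K$, gives $\Lambda_K(K,a)\to\rho a$ for every $a$.

Let $T=K$ tend to infinity sufficiently slowly with $L$. Then the right side of (12) tends to $\rho a$, the coupling of Step 2 remains valid, and the difference in (11) tends to zero in probability.

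We apply the classical Poisson limit theorem (Resnick, 1987, Chapter 3). It says that if $n_L\to\infty$ nonnegative i.i.d. variables $Z_j$ satisfy $n_L\mathbb P(Z_j>1/a)\to\rho a$ for all $a>0$, then the points $(j/n_L,1/Z_j)$ converge to a Poisson process of intensity $\rho\,d\xi\,da$ on $[0,1]\times[0,\infty)$. Hence any fixed number of the sorted links converge jointly in law.

It remains to control the tail in $\ell^2$. For fixed $K$ and $T$, if there are at most $k_0$ weak layers, then
$$
\sum_{k>k_0}(a_k^L)^{-2}\le\Big\|\Gamma-\sum_I\gamma_I\Big\|^2 .
$$
Take $T=K$ large and then $k_0$ large. By (11) the tail is uniformly small in probability, which gives convergence in $\ell^2$. ∎

### A.5. The Dynamics

**Proof of Theorem 2.** Use the coordinates
$$
\Theta=\big(L(\omega-\omega(0)),\ U,\ \zeta_1,\dots,\zeta_L,\ V\big).
$$
In them, training is gradient flow at unit rate. The fundamental theorem of calculus gives
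$$
H_l(x_i)-H_l(x_j)=\int_0^1\frac{J_{l:0}(\zeta_0(r),\zeta_1,\dots,\zeta_L)}{\|J_{l:0}\|}\,dr\ \ U\big(\psi_\omega(x_i)-\psi_\omega(x_j)\big),
$$
where $\zeta_0(r)=U\big(r\psi_\omega(x_i)+(1-r)\psi_\omega(x_j)\big)$.

On bounded sets of $\Theta$, the features differ from their initial values by $O(1/L)$ in $C^1$. The product in (1) does not depend on $\zeta_0$. Put $u=U^\top g$, $v=V\hat e_L$ and $c_k=\nu_k^L\cdot\zeta$. Averaging over $j$ and applying Theorem 1(a), we obtain
$$
H_l(x_i)=\hat e_lA_\xi u^\top\psi_i+o_{\mathbb P}(1),\qquad f_i=A_1vu^\top\psi_i+o_{\mathbb P}(1),
\tag{14}
$$
in $C^1$ on bounded sets. Thus $\nabla\mathcal L$ is uniformly close on such sets to the gradient of the chain loss.

The variables $(u,v,c)$ are coordinates of $\Theta$ along orthonormal directions. Gradient flow of the chain loss is therefore (2), and it leaves all other coordinates fixed.

The map $(c,1/a)\mapsto(c_k/a_k)_k$ is bounded and bilinear from $\ell^2\times\ell^2$ to $\ell^1$. So the vector field (2) is Lipschitz on bounded sets, jointly in $(u,v,c)$ and $(1/a_k)$, with constants independent of $L$.

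Each of the two flows moves at most $\sqrt{t\,\mathcal L(0)}$ in time $t$, and the initial data are tight. Gronwall's inequality and (14) now give the three approximations.

Given the blocks, $u(0)$ and $v(0)$ are independent Gaussians with the stated laws. The solution of (2) depends continuously on them and on $(1/a_k)\in\ell^2$. Almost surely no Poisson link has $\xi_k=\xi$. Theorem 1(b) and the continuous mapping theorem give convergence in law. ∎

For Section 3.3, put $\epsilon=\|J_{L:0}\|/L^2$, which tends to zero in probability by (O). With $\alpha=1$ and the rate $1/\|J_{L:0}\|$, the equation for $\Theta$ is unchanged except that the residual becomes $\epsilon VH_L(x_i)-y_i$. The same Gronwall argument applies inside any fixed ball.

### A.6. Final Representational Distance

**Proof of Theorem 3.** First consider the chain, with any links such that $(1/a_k)\in\ell^2$. Since $u(0)=0$, equation (3) gives $s=\|u\|^2\ge0$. Therefore $A_\xi\ge1$ and $|v|\ge|v(0)|$ at all times, and $v(0)\ne0$ almost surely.

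The residuals sum to zero and the features are affinely independent. So there is a constant $b_0>0$, depending only on the data, with
$$
\|\nabla_u\mathcal L\|\ge b_0|A_1v|\sqrt{\mathcal L}\ge b_0|v(0)|\sqrt{\mathcal L}.
\tag{15}
$$
The loss therefore decays exponentially. The length of the trajectory after time $t$ is at most $2\sqrt{\mathcal L(t)}/(b_0|v(0)|)$, so the chain converges.

The vector $u$ stays in the span of the $\psi_i$, so $A_1vu\to u_*$. Taking norms and using (3) gives (4). The left side of (4) increases strictly from zero to infinity, so the solution is unique. In the limit $u^\top\psi_i=\pm\sqrt{s_*}\,y_i/Y$, which gives the formula for $\kappa_\xi$.

Now consider the network. Outside an event of arbitrarily small probability, $|v(0)|$ is bounded below, and $\|\Theta(0)\|$ and $\sum_k(a_k^L)^{-2}$ are bounded above. The whole trajectory of the chain then lies in a fixed ball. On a neighborhood of this trajectory of fixed radius, $|A_1v|\ge|v(0)|/2$.

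Equation (14) holds in $C^1$, and the network's residuals also sum to zero. With high probability, the network therefore satisfies
$$
\|\nabla_U\mathcal L\|\ge\tfrac14b_0|v(0)|\sqrt{\mathcal L}
$$
throughout that neighborhood.

Choose a large fixed time $t_0$. By Theorem 2 and (15), at time $t_0$ the network is close to the chain and its loss is as small as we wish. While it stays in the neighborhood, its remaining path length is at most $8\sqrt{\mathcal L(t_0)}/(b_0|v(0)|)$. This is too short to leave the neighborhood.

The network thus converges to zero loss, and both trajectories move arbitrarily little after $t_0$. This proves uniformity in time and convergence in law of the final distances. ∎

**Proof of Theorem 4.** Let $n_\xi(a)$ count the links with $\xi_k\le\xi$ and $a_k\le a$. Almost surely, $n_\xi(a)/a$ is bounded and tends to $\rho\xi$. Integration by parts gives
$$
\log A_\xi(s)=\int_0^\infty\frac{s\,n_\xi(a)}{a(a^2+s)}\,da
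=\sqrt s\int_0^\infty\frac{n_\xi(\sqrt s\,t)}{\sqrt s\,t}\,\frac{dt}{1+t^2}.
$$
By dominated convergence, the last integral tends to $\pi\rho\xi/2$.

As $Y\to\infty$, equation (4) gives $s_*\to\infty$ and $\log Y\sim\frac\pi2\rho\sqrt{s_*}$. Hence $A_\xi(s_*)=Y^{\xi+o(1)}$ and $\sqrt{s_*}=Y^{o(1)}$. ∎

### A.7. Verification of the Examples

In Example 1, take $Z=\{0\}$ and $\lambda=\delta_0$. The Jacobian is $\phi'(0)W$, whose density is bounded above and is bounded below near zero. The map $(W,b)\mapsto(\phi(b),\operatorname{diag}(\phi'(b))W)$ has invertible derivative at $b=0$. This gives (E).

Example 2 is the case $R(z)=z$ of Example 3. For the latter, let $Z$ be a cube containing the range of the block, and let $\lambda$ be uniform on $Z$. Condition on the parameters of $R$. The linear map
$$
(W,b)\mapsto(WR+b,\ W\partial_zR)
$$
is onto, because $\partial_zR$ is injective. Its norm and the norm of a right inverse are uniformly bounded, by compactness. The image law therefore has compact support and a density that is uniformly bounded above, and uniformly bounded below near zero.

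Composing with $(y,P)\mapsto(\phi(y),\operatorname{diag}(\phi'(y))P)$, which is a diffeomorphism onto its image, gives (E). Here $O$ is a small ball around $\phi(0)$.

Finally, $\mathbb E\|Wx\|^2=G^2\|x\|^2$ for every fixed vector $x$. In each example this gives $\mathbb E[\|J_kx\|^2\mid\mathcal F_{k-1}]\le\chi\|x\|^2$ with $\chi<1$. Iterating and summing over an orthonormal basis yields $\mathbb E\|J_{l:0}\|^2\le n\chi^l$, which is (O). ∎
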